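# Tempered generative Bayesian optimization: a phase transition at proportional sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Bayesian optimization draws each batch from a density proportional to $p_0a$, where $p_0$ is a generative prior and $a$ is an acquisition function. We determine how fast this rule optimizes in the worst case over Bayesian priors, and find that it lies exactly at a phase transition. Suppose that large batches of size $B$ are drawn from $p_0a^\beta$ for $T$ rounds, where $a$ is the probability of improvement. Over objective classes of small star-type dimension, the worst-case $p_0$-mass of designs that still beat the incumbent is $B^{-e}$. Here $e=(1-\beta)T+O(\sqrt T)$ for $\beta<1$, $e=\sqrt T+O(1)$ for $\beta=1$, and $e\to1/(\beta-1)$ for $\beta>1$. No policy exceeds $e=T$. Proportional sampling can therefore need quadratically more rounds than necessary, even with an exact posterior and a perfect generator, and every larger exponent can need exponentially more. In contrast, sampling from the square root of the acquisition function is worst-case optimal among all policies, up to a constant factor, at every batch size. This sampler minimizes a loss that is linear in the utilities, and its large-batch guarantee extends to inexact training and to noisy observations.

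## 1 Introduction

Bayesian optimization (BO) searches for the maximizer of an expensive function by scoring candidates with an acquisition function, usually a posterior expected utility. The classical method evaluates the candidate with the highest score. This step becomes difficult when the designs are molecules or long sequences, and it gives little guidance when hundreds of designs can be evaluated at once.

A growing family of methods replaces maximization with sampling. A generative model $p_0$ describes plausible designs, and each batch is drawn from $p_0$ reweighted by the acquisition function (Brookes et al., 2019; Steinberg et al., 2025; Moss et al., 2025; Ancilli et al., 2026). Oliveira et al. (2026) formulated this principle in general as generative BO (GenBO), and proposed losses that fit the target $p_0a$ directly from utility values. Their analysis concerns how well a model approximates a given target. They leave open how fast the resulting procedure optimizes and how its temperature should be set.

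In this paper we determine the optimization rate of the targets $p_0a^\beta$, for every exponent $\beta>0$ and with no parametric assumption on the Bayesian prior. There are three regimes. The mass of designs that beat the incumbent decays exponentially in $T$ when $\beta<1$. It decays exponentially in $\sqrt T$ at the GenBO choice $\beta=1$, and it can decay only polynomially when $\beta>1$. For large batches, our upper and lower bounds have the same leading constant in each regime. The lower bounds concern the exact targets, so more accurate training cannot remove them. A one-line change to the training loss does remove them.

## 2 Background

We maximize $f:\mathcal X\to\mathbb R$ over a finite set $\mathcal X$. None of our upper bounds depends on $|\mathcal X|$. The objective is drawn from an arbitrary known prior, concentrated on a Borel class $\mathcal F\subseteq\mathbb R^{\mathcal X}$. The generative prior $p_0$ is any distribution with full support on $\mathcal X$. Each round evaluates $B$ designs, and $\mathcal D_t$ denotes the data after $t$ rounds. Evaluations are exact, except in Theorem 5.

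**Improvement utilities.** Let $\tau_t$ be the larger of an initial threshold $\tau_0$ and the best value in $\mathcal D_t$. Fix a non-decreasing $u:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, and set
$$a_t(x):=\mathbb E[u(f(x)-\tau_t)\mid\mathcal D_t].$$
The choice $u(v)=\mathbb I[v>0]$ gives the probability of improvement (PI). The choice $u(v)=\min\{v_+,1\}$ gives the expected improvement (EI) for objectives scaled so that $f\le\tau_0+1$.

**Residual mass.** We measure progress by
$$W_t:=\sum_xp_0(x)\,u(f(x)-\tau_t).$$
For PI, this is the $p_0$-mass of the designs that beat the incumbent. Once $W_t<p_0(x^*)$ for a maximizer $x^*$, no further improvement is possible. Sampling from $p_0$ itself generally needs about $1/p$ evaluations to reach $W_t<p$.

**Haystacks.** No method can improve on random search when the optimum is an isolated needle. We quantify this obstruction with a one-sided version of the star number of Hanneke and Yang (2015).

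**Definition 1.** Distinct designs $x_1,\dots,x_m$ form a *haystack* if there are $f_0,f_1,\dots,f_m\in\mathcal F$ such that, for every $i$, we have $f_i(x_i)>\tau_0$ and
$$f_i(x_j)=f_0(x_j)\quad\text{and}\quad f_i(x_i)>f_i(x_j)\qquad\text{for all }j\ne i.$$
The *haystack number* $h$ is the largest size of a haystack, or $1$ if there is none.

The haystack number can be small for infinite-dimensional classes. The third example below is the global epistasis model of protein fitness.

**Proposition 1.**

1. If $\mathcal F$ lies in a linear space of dimension $d$, then $h\le d+1$.
2. If $\mathcal F$ consists of strictly unimodal functions on a totally ordered set, then $h\le3$.
3. Fix $\phi:\mathcal X\to\{0,1\}^d$. If each member of $\mathcal F$ has the form $g(w\cdot\phi(x))$, with $w\in\mathbb R^d$ and $g$ strictly increasing, then $h=O(d\log(2d))$.

## 3 A tempered recipe for generative Bayesian optimization

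For $\beta>0$, the *$\beta$-sampler* draws the $B$ designs of round $t+1$ independently from
$$q_t(x):=\frac{p_0(x)a_t(x)^\beta}{\Phi_t},\qquad\Phi_t:=\sum_xp_0(x)a_t(x)^\beta.\tag{1}$$
If $\Phi_t=0$, then $W_t=0$ almost surely, and we set $q_t=p_0$. The GenBO target is the case $\beta=1$. We write $\beta=\infty$ for the rule that draws only maximizers of $a_t$.

**Training loss.** A power of an expected utility is not itself an expected utility, so (1) may appear to require a surrogate for $a_t$. For $\beta<1$ it does not. Put $\gamma:=(1-\beta)/\beta$ and
$$L_t(q):=\sum_{x:\,a_t(x)>0}p_0(x)\,a_t(x)\left(\frac{p_0(x)}{q(x)}\right)^\gamma.\tag{2}$$
The distribution (1) minimizes $L_t$ (Lemma 2), and $L_t$ is linear in $a_t$. Suppose that $x_i$ is drawn from a fully supported $q'$ and that the utility value $u_i$ has conditional mean $a_t(x_i)$. This is the premise under which the forward KL loss of GenBO is unbiased. Then
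$$\ell_i(q):=\frac{p_0(x_i)}{q'(x_i)}\,u_i\left(\frac{p_0(x_i)}{q(x_i)}\right)^\gamma$$
is unbiased for $L_t(q)$. For $\beta=1/2$, the only change to the forward KL loss is that $-\log q$ becomes $p_0/q$.

**Algorithm 1 (tempered GenBO).** Given $\beta\in(0,1)$ and a tolerance $\kappa\ge1$, repeat for $t=0,\dots,T-1$:

1. Fit a proposal $q_t$ with $L_t(q_t)\le\kappa\min_qL_t(q)$, where the minimum is over all distributions on $\mathcal X$.
2. Draw $B$ designs independently from $q_t$, evaluate them, and add them to the data.

With $\kappa=1$ this is the $\beta$-sampler. The algorithm does not need to know $h$ or $T$.

## 4 Theoretical analysis

Throughout, $\rho:=h/(B+1)$, and $C$ denotes an absolute constant. The upper bounds hold for every Bayesian prior, every $p_0$ and every utility of Section 2. All proofs are in the appendix.

**Theorem 1 (exponents below one).** Let $0<\beta<1$.

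(a) Algorithm 1 satisfies $\mathbb E W_T\le(\kappa^\beta\rho^{1-\beta})^T$.

(b) For every $B\ge1$ and $p,\delta\in(0,\frac12]$, the $\beta$-sampler has $W_T<p$ with probability at least $1-\delta$ whenever
$$T\ge\frac{C\log(1/(p\delta))}{(1-\beta)\log(1+B/h)}.$$

By part (a), at $\beta=1/2$ a model whose loss is $\kappa$ times the minimum is compensated by a batch about $\kappa$ times larger. Part (b) includes fully sequential sampling.

**Theorem 2 (exponents of at least one).** Let $1\le\beta<\infty$, $T\ge1$, $\delta\in(0,1)$ and $K:=(T+1)^2/\delta$. Assume $K\rho<1$. With probability at least $1-\delta$, the $\beta$-sampler satisfies
$$W_T\le K^2(K\rho)^{e},\qquad e=\begin{cases}\sqrt T-\frac32,&\beta=1,\\[4pt]\dfrac{1-6T^{1/\beta-1}}{\beta-1},&\beta>1.\end{cases}$$

The next result shows that the three rates are sharp.

**Theorem 3 (lower bounds).** For both PI and EI, and for all $B,T\ge1$, there are instances on which the $\beta$-sampler satisfies the following with probability at least $1/2$.

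(a) If $0<\beta\le1$, on an instance with $h\le2$:
$$W_T\ge(3B)^{-(1-\beta)T}(2BT)^{-C\sqrt T}.$$

(b) If $\beta=1$, on an instance with $h\le2T$:
$$W_T\ge\frac{(32B)^{-\sqrt T}}{4000\,BT^4}.$$

(c) If $1<\beta\le\infty$, on an instance with uniform $p_0$ and strictly unimodal objectives, so that $h\le3$:
$$W_T\ge\frac{(16BT^2)^{-1/(\beta-1)}}{8T}.$$

We also need a benchmark that applies to every policy, including those that optimize the batch jointly or plan ahead.

**Theorem 4 (all policies).** For all integers $k\ge1$ and $N\ge2$, there is an instance with $h\le2k$, with $p_0$ uniform on $kN$ designs, and with exactly one design above $\tau_0$, on which every policy finds that design within $T$ rounds with probability at most
$$\frac{T\log(1+2B/k)}{\log N}.$$
For $k=1$, the probability is also at most $(2B+1)^T/N$.

**Corollary 1 (phase diagram).** Use the PI utility and fix $T$. Let $w(B)$ be the supremum of the numbers $w$ such that $\mathbb P[W_T\ge w]\ge1/2$ on some instance with $h\le2T+1$. As $B\to\infty$, every limit point of $\log(1/w(B))/\log B$ lies in the following range.

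| Sampler | At least | At most |
|---|---|---|
| $0<\beta<1$ | $(1-\beta)T$ | $(1-\beta)T+C\sqrt T$ |
| $\beta=1$ (GenBO) | $\sqrt T-3/2$ | $\sqrt T+1$ |
| $1<\beta<\infty$ | $(1-6T^{1/\beta-1})/(\beta-1)$ | $1/(\beta-1)$ |

For every policy, the limit points are at most $T$.

The corollary follows by taking logarithms in Theorems 1–4, with Markov's inequality in Theorem 1(a) and $\delta=1/4$ in Theorem 2. For example, after $100$ rounds the exponent is at least $50$ for $\beta=1/2$, between $8.5$ and $11$ for $\beta=1$, and at most $1$ for $\beta=2$.

**Remark 1 (the mechanism).** Suppose that a batch narrows a region of candidates by a factor $B$, without changing the probability that the region contains an improvement. The acquisition values of the survivors rise by a factor $B$, so the weight of the region is multiplied by $B^{\beta-1}$. For $\beta<1$, a region loses weight as it is searched, and the sampler moves on. For $\beta=1$, it keeps its weight until its search is complete, while lighter regions wait. For $\beta>1$, a region gains weight merely by being narrowed down.

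**Optimality.** In the instance of Theorem 4, put $p=1/(kN)$ and take $N\ge k$. Every policy then needs $\Omega(\log(1/p)/\log(1+B/k))$ rounds to reach $W_T<p$ with probability $1/2$. By Theorem 1(b), the square-root sampler attains this order on every instance with $h\le2k$, at every batch size.

The separation between exponents also persists for small batches. For $B=1$ and $h\le3$, the square-root sampler needs $O(\log(1/p))$ evaluations. By Theorem 3(a), proportional sampling can need $\Omega\big((\log(1/p)/\log\log(1/p))^2\big)$. By Theorem 3(c), a fixed exponent $\beta>1$ can need $\Omega(p^{-(\beta-1)/(\beta+1)})$.

**Noisy observations.** Suppose that, conditionally on $f$, the past and the batch, each observation is within $\omega$ of the true value with probability at least $1-\zeta$. Under $\sigma^2$-sub-Gaussian noise, averaging $\lceil2\sigma^2\omega^{-2}\log(2/\zeta)\rceil$ independent replicates achieves this.

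Fix a margin $\varepsilon\ge0$. Let $\tau_t$ be the larger of $\tau_0$ and the best observation plus $\varepsilon+\omega$, and define $a_t$ and $W_t$ with this threshold. Define $h$ as before, with the displayed conditions of Definition 1 replaced by
$$|f_i(x_j)-f_0(x_j)|\le2\omega\quad\text{and}\quad f_i(x_i)>f_i(x_j)+\varepsilon.$$

**Theorem 5 (noise).** If $0<\beta<1$, $\rho\le1$ and $\zeta\le\rho^{1/\beta}/B$, then the $\beta$-sampler satisfies $\mathbb E W_T\le(3\rho^{1-\beta})^T$.

For example, a linear space of dimension $d$ has $h\le2d+1$ when $\omega\le\varepsilon/(6\sqrt d)$.

## 5 Related work

**Sampling from acquisition functions.** Proportional targets underlie CbAS (Brookes et al., 2019), VSD (Steinberg et al., 2025), COWBOYS (Moss et al., 2025) and GenBO. Ancilli et al. (2026) adjust the strength of the tilt with a temperature. Bloor et al. (2026) use Boltzmann distributions over pointwise acquisition functions, which for log-EI are powers of EI. Oliveira (2026) proves regret bounds for maximizing a randomized regression model on a finite domain, and leaves time-varying improvement utilities open. To our knowledge, neither the transition at $\beta=1$ nor the $\sqrt T$ law has been identified before.

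**Random sampling and elimination.** Lemma 1 is the leave-one-out argument of Clarkson (1995) and Gärtner and Welzl (2001). Kane et al. (2017) used a related argument for learning with comparisons. Cohen-Addad et al. (2025) applied it to linear optimization, by sampling uniformly from the designs not yet eliminated. The counting argument for Proposition 1(3) comes from these last two papers. Hashimoto et al. (2018) analyze elimination by repeated classification.

Uniform elimination corresponds to the limit $\beta\downarrow0$, so the existence of some noiseless method with $O(h\log(1/p))$ evaluations follows from known ideas. Our contribution is the behavior of posterior-weighted samplers. The limit $\beta\downarrow0$ also relies on exact zeros of the acquisition function, which unbounded noise can remove. Theorem 5 allows such noise for every $\beta\in(0,1)$.

**Square-root rules.** Sampling from a power of a distribution is known to be optimal for memoryless search and guessing (Press, 2009; Hanawal and Sundaresan, 2010), where the cost is governed by a Rényi entropy (Arıkan, 1996). Lemma 2 is the same Hölder calculation. In those problems, the sampling distribution is not updated by feedback.

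**Posterior sampling.** Russo and Van Roy (2016) analyze Thompson sampling for general priors through the entropy of the optimizer. That method uses the joint posterior, whereas (1) uses only pointwise expected utilities.

## 6 Conclusion

The exponent on the acquisition function determines the worst-case rate of generative BO, and proportional sampling lies on the boundary between exponential and polynomial convergence. Replacing the logarithmic training loss by (2) with $\beta=1/2$ moves the target into the fast regime, where it is optimal up to a constant factor.

The results have limits. The hard instances use constructed priors, and we do not claim that the slowdown occurs for Gaussian processes. We assume that the Bayesian prior is correct, and we do not bound the data or computation that a particular architecture needs to reach tolerance $\kappa$. Finally, our guarantees concern the best design found, and cumulative regret under noise is not addressed.

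## Appendix A: Upper bounds

### A.1 Main definitions

Write
$$A_t:=\{x:a_t(x)>0\},\qquad Z_t:=\sum_xp_0(x)a_t(x)=\mathbb E[W_t\mid\mathcal D_t].$$
Since $\tau_t$ is non-decreasing, each $a_t(x)$ is a supermartingale with values in $[0,1]$. In particular, $A_{t+1}\subseteq A_t$ almost surely.

For $f\in\mathcal F$ and a list $S$ of designs, define the set of possible improvements
$$A_f(S):=\Big\{x:\text{some }g\in\mathcal F\text{ equals }f\text{ on }S\text{ and has }g(x)>\max\{\tau_0,\max_Sf\}\Big\}.$$
The posterior is almost surely concentrated on members of $\mathcal F$ that agree with the data. Hence, almost surely,
$$A_t\subseteq A_f(S)\quad\text{for every list }S\text{ of designs evaluated by round }t.\tag{3}$$

### A.2 Auxiliary results

**Lemma 1.** In any list $z_1,\dots,z_n$, at most $h$ indices $i$ satisfy $z_i\in A_f((z_j)_{j\ne i})$. Consequently, if round $t+1$ is drawn independently from a $\mathcal D_t$-measurable distribution $q$, then
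$$\mathbb E[q(A_{t+1})\mid\mathcal D_t]\le\rho.$$

*Proof.* A design that occurs twice in the list cannot satisfy the condition. Those that satisfy it are therefore distinct, and they form a haystack with $f_0=f$.

For the second claim, condition on $f$ and $\mathcal D_t$, and append one further draw from $q$ to the batch. By exchangeability, this draw lies in $A_f(\text{batch})$ with probability at most $h/(B+1)$. Now apply (3). ∎

**Lemma 2.** Let $0<\beta<1$. Every distribution $q$ with $L_t(q)<\infty$ satisfies
$$\Phi_t\le L_t(q)^\beta\,q(A_t)^{1-\beta}.$$
Moreover, $\min_qL_t(q)=\Phi_t^{1/\beta}$, and (1) attains the minimum.

*Proof.* On $A_t$ we have $p_0a_t^\beta=\big(p_0a_t(p_0/q)^\gamma\big)^\beta q^{1-\beta}$. Sum over $A_t$ and apply Hölder's inequality. Substituting (1) into (2) gives $L_t(q_t)=\Phi_t^{1+\gamma}=\Phi_t^{1/\beta}$. ∎

Lemma 1 gives no information about a batch smaller than $h$. For such batches, we show that the sampler must change appreciably within $O(h)$ evaluations. The last step of the proof is a sample compression bound (Littlestone and Warmuth, 1986).

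**Lemma 3.** Put $\eta:=2^{-10}$ and $m:=\lceil40h/B\rceil$. Run the $\beta$-sampler and condition on $\mathcal D_t$, with $\Phi_t>0$. Say that the sampler *moves* at time $s$ if $\Phi_s=0$ or $\mathrm{TV}(q_s,q_t)>\eta$. With probability at least $1/2$, it moves at some $s\in\{t+1,\dots,t+m\}$.

*Proof.* Write $q=q_t$ and $n=mB\ge40h$. Take $z_1,\dots,z_n$ independently from $q$, and independently of $f$. We generate the next $n$ designs as follows. When the $i$th design is to be drawn from $q_s$, use $z_i$ with probability $\min\{1,q_s(z_i)/q(z_i)\}$. Otherwise, draw a replacement from the normalized measure $(q_s-q)_+$. The resulting design has law $q_s$, and a replacement occurs with probability $\mathrm{TV}(q_s,q)$.

The expected number of replacements before the first move is at most $\eta n$. So the probability of having no move and more than $n/2$ replacements is at most $2\eta$.

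Suppose instead that there is no move and that the set $I$ of unreplaced indices has $|I|\ge n/2$. Choose a subset $J\subset I$ of size $4h$ and an index $i\in I\setminus J$ uniformly at random. By Lemma 1, $z_i\in A_f(z_J)$ with probability at most $h/(4h+1)$. Hence there is a set $J$ for which at least
$$\tfrac34(n/2-4h)\ge0.3n$$
indices $i\notin J$ have $z_i\notin A_f(z_J)$. By (3), $q_{t+m}$ is supported on $A_f(z_J)$. Since there was no move, the complement of $A_f(z_J)$ has $q$-mass at most $\eta$.

Fix $J$ and a disjoint set of at least $0.3n$ indices, and condition on $f$ and $z_J$. If the complement of $A_f(z_J)$ has mass at most $\eta$, all the corresponding $z_i$ fall in it with probability at most $\eta^{0.3n}=8^{-n}$. There are at most $4^n$ choices of the two sets. The probability of no move is therefore at most $2\eta+2^{-n}<1/2$. ∎

### A.3 Main results

**Proof of Theorem 1(a).** Apply Lemma 2 at time $t+1$ to the distribution $q_t$, and then apply the conditional Hölder inequality:
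$$\mathbb E[\Phi_{t+1}\mid\mathcal D_t]\le\mathbb E[L_{t+1}(q_t)\mid\mathcal D_t]^\beta\;\mathbb E[q_t(A_{t+1})\mid\mathcal D_t]^{1-\beta}.$$
By the supermartingale property, the first factor is at most $L_t(q_t)^\beta\le\kappa^\beta\Phi_t$. By Lemma 1, the second is at most $\rho^{1-\beta}$. Iterate, and use $\Phi_0\le1$ and $Z_T\le\Phi_T$. ∎

**Proof of Theorem 1(b).** If $B\ge2h$, then $1/\rho\ge\sqrt{1+B/h}$, and the claim follows from part (a) and Markov's inequality. So assume $B<2h$, which gives $m\le42/\log(1+B/h)$.

Condition on $\mathcal D_t$, with $\Phi_t>0$. Let $\nu$ be the first time at which the sampler moves, capped at $t+m$. For an independent $x\sim q_t$, put $\xi:=(a_\nu(x)/a_t(x))^\beta$. Optional stopping gives $\mathbb E\xi^{1/\beta}\le1$, and hence $\mathbb E\xi\le1$.

Let $\mathbb E_x$ denote the average over $x$ alone. Then $\Phi_\nu/\Phi_t=\mathbb E_x\xi$. If $\Phi_\nu>0$, we have $q_\nu=q_t\xi/\mathbb E_x\xi$, so
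$$2\,\mathrm{TV}(q_\nu,q_t)\le|1-\mathbb E_x\xi|+\mathbb E_x|\xi-1|\le2\,\mathbb E_x|\xi-1|.$$
If $\Phi_\nu=0$, then $\mathbb E_x|\xi-1|=1$. Lemma 3 now gives $\mathbb E|\xi-1|\ge\eta/2$. Since $\mathbb E\xi\le1$, it follows that $\mathbb E(1-\xi)_+\ge\eta/4$.

For $v\in[0,1]$ we have $v^\gamma\le v^{1-\beta}\le1-(1-\beta)(1-v)$. Therefore
$$\beta\xi^{1/\beta}+1-\beta-\xi=\int_1^\xi(v^\gamma-1)\,dv\ge\frac{1-\beta}2(1-\xi)_+^2.$$
Taking expectations and using Jensen's inequality yields $1-\mathbb E\xi\ge(1-\beta)\eta^2/32$.

By concavity, $\Phi$ is a supermartingale, so
$$\mathbb E[\Phi_{t+m}\mid\mathcal D_t]\le\big(1-2^{-25}(1-\beta)\big)\Phi_t.$$
Thus $\mathbb E W_T\le\exp(-2^{-25}(1-\beta)\lfloor T/m\rfloor)$, and Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** We look backwards from a typical surviving design. Each earlier round must have raised its acquisition value by a definite amount, but that value cannot exceed one.

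*Step 1: two backward inequalities.* Let $0\le s<t\le T$. The supermartingale property gives
$$\mathbb E\sum_{A_t}p_0\frac{a_t}{a_s}\le1.$$
Conditioning first on $\mathcal D_{s+1}$, and then using Lemma 1 and $\beta\ge1$, gives
$$\mathbb E\Big[\sum_{A_t}p_0a_t\frac{a_s^\beta}{a_{s+1}}\,\Big|\,\mathcal D_s\Big]\le\mathbb E\Big[\sum_{A_{s+1}}p_0a_s^\beta\,\Big|\,\mathcal D_s\Big]\le\rho\Phi_s\le\rho Z_s.$$
Apply Markov's inequality and a union bound over $T(T+1)+1$ events. With probability at least $1-\delta$, we have $W_T\le KZ_T$ and, for all $s<t$,
$$\sum_{A_t}p_0\frac{a_t}{a_s}\le K,\qquad\sum_{A_t}p_0a_t\frac{a_s^\beta}{a_{s+1}}\le K\rho Z_s.\tag{4}$$
We work on this event. We may assume $Z_T>0$, so that every earlier $Z_t$ is positive.

*Step 2: a deterministic recursion.* Put $b:=\log(1/(K\rho))>0$ and $y_t:=b^{-1}\log(K/Z_t)\ge0$. Then $W_T\le K^2(K\rho)^{y_T}$, so it suffices to bound $y_T$ from below.

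Fix $t$, and let $\pi:=p_0a_t/Z_t$. For $s\le t$, set
$$l_s:=b^{-1}\,\mathbb E_{x\sim\pi}\log\frac1{a_s(x)}\ge0.$$
Divide (4) by $Z_t$ and apply Jensen's inequality. For $s<t$, this gives
$$l_s\le y_t,\qquad l_{s+1}-\beta l_s\le y_t-y_s-1.$$
Together these imply $l_{s+1}-l_s\le\beta y_t-y_s-1$. Sum over $s=t-n,\dots,t-1$ and use $l_t-l_{t-n}\ge-y_t$. We obtain
$$(n\beta+1)\,y_t\ge n+\sum_{j=1}^ny_{t-j}\qquad(0\le n\le t).\tag{5}$$

*Step 3: the case $\beta=1$.* We prove $y_t\ge\sqrt t-3/2$ by induction. This is clear for $t=0$. For $t\ge1$, put $r=\sqrt t$ and $n=\lfloor2r-1\rfloor$, so that $1\le n\le t$. For $j\le n$ we have $\sqrt{t-j}\ge r-1$, and therefore
$$r-\sqrt{t-j}=\frac j{r+\sqrt{t-j}}\le\frac jn.$$
By (5) and the induction hypothesis,
$$(n+1)y_t\ge n+n\big(r-\tfrac32\big)-\frac{n+1}2\ge(n+1)\big(r-\tfrac32\big),$$
where the last inequality uses $n\ge2r-2$.

*Step 4: the case $\beta>1$.* Put $d_t:=1-(\beta-1)y_t$ and $V_t:=1+\sum_{s<t}d_s$. With $n=t$, inequality (5) becomes $d_t\le V_t/(t\beta+1)$. Since $V_{t+1}=V_t+d_t$,
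$$V_T\le\prod_{t=0}^{T-1}\Big(1+\frac1{t\beta+1}\Big)\le2\exp\Big(\frac{1+\log T}\beta\Big)\le6T^{1/\beta}.$$
Hence $d_T\le6T^{1/\beta-1}$, which is the required bound on $y_T$. ∎

**Proof of Theorem 5.** Let $E$ be the event that all $B$ observations of round $t+1$ have error at most $\omega$. Write $a_{t+1}=a'+a''$, where
$$a'(x):=\mathbb E[u(f(x)-\tau_{t+1})\,\mathbb I_E\mid\mathcal D_{t+1}].$$
Then $\mathbb E[a''(x)\mid\mathcal D_t]\le B\zeta\,a_t(x)$. By Jensen's inequality,
$$\mathbb E\Big[\sum p_0(a'')^\beta\,\Big|\,\mathcal D_t\Big]\le(B\zeta)^\beta\Phi_t\le\rho\Phi_t.$$

If $a'(x)>0$, then almost surely some $g\in\mathcal F$ is within $\omega$ of every new observation and has $g(x)>\tau_{t+1}$. In particular, $g(x)>\tau_0$, and $g(x)>g(z)+\varepsilon$ for every $z$ in the batch. On $E$, this $g$ is also within $2\omega$ of $f$ on the batch. The proof of Lemma 1, with the modified definition of a haystack, therefore gives
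$$\mathbb E[q_t(a'>0)\mid\mathcal D_t]\le\rho+B\zeta\le2\rho.$$
The two Hölder steps of Theorem 1(a), applied to $a'$, bound $\mathbb E[\sum p_0(a')^\beta\mid\mathcal D_t]$ by $(2\rho)^{1-\beta}\Phi_t$. Since $a_{t+1}^\beta\le(a')^\beta+(a'')^\beta$, we obtain $\mathbb E[\Phi_{t+1}\mid\mathcal D_t]\le3\rho^{1-\beta}\Phi_t$. Iterate as before. ∎

## Appendix B: Lower bounds

In every instance below, $\tau_0=0$ and each value of $f$ is either $1$ or non-positive. PI and EI then coincide.

### B.1 Row instances

The domain consists of $k$ rows $\{i\}\times\{1,\dots,N_i\}$ and one further design $x^\circ$. We set $p_0(x^\circ)=p\le1/2$, and spread mass $(1-p)/k$ uniformly over each row. Draw independent variables $J_i$, uniform on $\{1,\dots,N_i\}$, and $R_i\sim\mathrm{Bernoulli}(1/(10k))$. Define
$$f(x^\circ)=1,\qquad f(i,j)=\begin{cases}-1,&j<J_i,\\R_i,&j=J_i,\\-2,&j>J_i.\end{cases}$$

*Haystacks.* In a haystack of size at least two, no design has $f_0=1$, because no other design could exceed it. This excludes $x^\circ$. A haystack also cannot contain three positions $j_1<j_2<j_3$ of one row. Indeed, the witness for $j_1$ has value $-2$ at $j_2$, while the witness for $j_3$ has value $-1$ there. Thus $h\le2k$.

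*Weights.* Call row $i$ *open* until $(i,J_i)$ is evaluated, and *closed* afterwards. In an open row, $J_i$ is conditionally uniform on an interval of some length $n_i$. Until a value $1$ is seen, each design in this interval has acquisition value $1/(10kn_i)$. For $\beta\le1$, the total weight $\sum p_0a^\beta$ of the row is then
$$c\,\frac{n_i^{1-\beta}}{N_i},\qquad c:=\frac{1-p}{k(10k)^\beta}\ge\frac1{20k^2},\tag{6}$$
while $x^\circ$ has weight $p$.

We condition on $R_1=\dots=R_k=0$, an event of probability at least $0.9$. This changes neither the conditional laws of the $J_i$ nor the rule that the sampler follows. On this event, $W_T\ge p$ unless $x^\circ$ is drawn.

Put $M_i:=1/n_i$ for an open row and $M_i:=1$ for a closed row. Each $M_i$ starts at $1/N_i$ and is non-decreasing.

**Lemma 4.** Conditionally on the past and on a batch containing $b$ designs of row $i$, the new value of $M_i$ has mean at most $(1+2b)M_i$.

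*Proof.* The claim is immediate for a closed row. In an open row, the batch divides the interval into at most $2b+1$ cells, namely the queried positions and the gaps between them. A cell of size $n'$ contains $J_i$ with probability $n'/n_i$, and in that case the new value of $M_i$ is $1/n'$. Each cell therefore contributes $1/n_i$ to the mean. ∎

### B.2 Main results

**Proof of Theorem 3(a).** Modify the row instance as follows. From every non-positive value in row $i$, subtract a number in $[0,1)$ that injectively encodes $(J_r,R_r)_{r<i}$.

Suppose that a haystack contains a design $x$ in row $r$ and a design $x'$ in a later row. The value $f_0(x')$ is non-positive, so it determines $(J_r,R_r)$. The witness for $x$ shares this value and equals $1$ at $x$. Hence $f_0(x)=1$, which we have excluded. Every haystack of size at least two thus lies in one row, and $h\le2$.

Set
$$k=\lceil\sqrt T\rceil,\quad Q=10k(3B)^k,\quad\Lambda=\big\lceil(20BT\,Q^{1-\beta})^{1/\beta}\big\rceil,\quad N_i=Q\Lambda^i,\quad p=\frac{N_{k+1}^{-\beta}}{20k^2}.$$
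Divide the rounds into at most $k$ blocks of at most $k$ rounds. Declare a *failure* in block $i$ if a draw lands at $x^\circ$ or in a row after $i$, or if $M_i$ exceeds $Q/N_i$.

Before the first failure, in block $i$, the encodings have revealed nothing about rows $i,\dots,k$. So (6) and Lemma 4 apply to these rows. Row $i$ is open, and its weight is at least
$$cN_i^{-\beta}Q^{-(1-\beta)}\ge20BT\,cN_{i+1}^{-\beta}.$$
The later rows and $x^\circ$ have total weight at most
$$c\sum_{j=i+1}^{k+1}N_j^{-\beta}\le2cN_{i+1}^{-\beta}.$$
Each draw therefore causes a failure of the first kind with probability at most $1/(10BT)$.

By Lemma 4, the value of $M_i$ at the end of block $i$, stopped at the first failure and counted as zero if that failure precedes the block, has mean at most $(3B)^k/N_i$. It exceeds $Q/N_i$ with probability at most $1/(10k)$.

The total failure probability is thus at most $1/5$, and $W_T\ge p$ with probability at least $0.9\cdot0.8>1/2$. Finally,
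$$1/p\le20k^2Q\,(40BT\,Q^{1-\beta})^{k+1}\le(3B)^{(1-\beta)T}(2BT)^{C\sqrt T},$$
because $k(k+1)\le T+5\sqrt T$. ∎

**Proof of Theorem 3(b).** To obtain the sharp constant, we let the searches of different rows overlap. Use the unmodified row instance with
$$k=T,\qquad G=32B,\qquad N_t=\big\lceil10T\,G^{\sqrt t}\big\rceil,\qquad p=\frac1{200BT^3N_T}.$$
By (6), an open row $t$ has weight $c/N_t$, regardless of how far its search has progressed.

Call round $s$ *good* if $x^\circ$ has not been drawn before it and, for every $r\le s$, row $r$ was open at the start of round $r$. Round $1$ is good. In a good round $s$, each draw lands at $x^\circ$ with probability at most $pN_s/c\le1/(10BT)$. It lands in row $t>s$ with probability at most
$$N_s/N_t\le2G^{\sqrt s-\sqrt t}\le2G^{-(t-s)/(2\sqrt t)}.$$
Now iterate Lemma 4 along good rounds. The probability that round $t-1$ is good and row $t$ is closed at the start of round $t$ is at most $P_t/N_t$, where
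$$P_t:=\prod_{j\ge1}\big(1+4B\,G^{-j/(2\sqrt t)}\big).$$
Bound the sum of logarithms by an integral, and use $\log(1+\exp v)\le v_++\exp(-|v|)$:
$$\log P_t\le\frac{2\sqrt t}{\log G}\int_{-\infty}^{\log4B}\log(1+\exp v)\,dv\le\frac{\sqrt t\,\big(\log^2(4B)+4\big)}{\log G}\le\sqrt t\log G.$$
The last step holds because $\log G=\log(4B)+\log8$ and $\log8>2$. Hence $P_t/N_t\le1/(10T)$.

With conditional probability at least $0.8$, all rounds are good and $x^\circ$ is never drawn. The claim follows since $N_T\le20T\,G^{\sqrt T}$. ∎

**Proof of Theorem 3(c).** Put $n=4T$ and $S=\lceil(16BT^2)^{1/(\beta-1)}\rceil$, with $S=2$ when $\beta=\infty$. Let $N=nS$, let $p_0$ be uniform on $\{1,\dots,N\}$, and divide this set into $n$ consecutive groups of size $S$.

Each group has one candidate. We set $c_1=1$, and draw $c_2,\dots,c_n$ independently and uniformly from their groups. The optimum is $x^*=c_I$, where $I$ is independent and uniform on $\{1,\dots,n\}$. For $x$ in group $i$, define
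$$f(x)=\begin{cases}x-N-1+c_{i+1}/(N+1),&x<x^*,\\1,&x=x^*,\\-2N-x,&x>x^*,\end{cases}$$
with $c_{n+1}:=0$. This function is strictly unimodal and is negative away from $x^*$. A value to the left of $x^*$ in group $i$ reveals exactly two things: that it is to the left, and the next candidate $c_{i+1}$.

Suppose that $I\ge t$ and that each round $r<t$ evaluated only $c_r$. Then $c_t$ is known, $I$ is conditionally uniform on $\{t,\dots,n\}$, and the later candidates remain uniform. The acquisition value is $1/(n-t+1)$ at $c_t$. It is $S$ times smaller on all later groups, and zero elsewhere.

A draw in round $t$ therefore differs from $c_t$ with probability at most $nS^{1-\beta}\le1/(4BT)$, and with probability zero if $\beta=\infty$. Since $\mathbb P[I\le T]=1/4$, the optimum is missed with probability at least $1/2$. In that case $W_T=1/(4TS)$, which gives the stated bound. ∎

**Remark 2.** Repeated draws are not the cause of this failure. Splitting each design into many copies with the same value leaves $h$, the acquisition values and $W_T$ unchanged, while making the draws distinct with high probability.

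**Proof of Theorem 4.** Take $k$ rows of length $N$, omit $x^\circ$, and let $p_0$ be uniform. Set $R_i=\mathbb I[i=I]$, where $I$ is independent and uniform on $\{1,\dots,k\}$. As before, $h\le2k$.

Compare the run of a policy with its run on the same $J_1,\dots,J_k$ when all $R_i$ are zero. The two runs agree until $(I,J_I)$ is evaluated, and the second run is independent of $I$. The success probability is therefore the expected fraction of rows closed in the second run.

In that run, consider a batch with $b_i$ designs in row $i$. By Lemma 4 and Jensen's inequality, it increases $\sum_i\log(NM_i)$ in expectation by at most
$$\sum_i\log(1+2b_i)\le k\log(1+2B/k).$$
The sum starts at zero, its terms are non-negative, and each closed row contributes $\log N$. This proves the first bound. For $k=1$, Lemma 4 gives $\mathbb E M_1\le(2B+1)^T/N$ after $T$ rounds, which proves the second. ∎

## Appendix C: Haystack numbers

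**Proof of Proposition 1.**

(1) Write the members of $\mathcal F$ as $w\cdot\phi(x)$ with $\phi(x)\in\mathbb R^d$. If $\phi(x_i)$ lies in the span of the other feature vectors of a haystack, then $f_i(x_i)=f_0(x_i)$. In that case $x_i$ is the strict maximizer of $f_0$ on the haystack, which can hold for at most one $i$. The remaining feature vectors are linearly independent.

(2) Suppose that $x_1<x_2<x_3<x_4$ belong to a haystack. Unimodality of $f_1$ forces $f_0(x_2)>f_0(x_3)$, and unimodality of $f_4$ forces the reverse inequality.

(3) Order a haystack so that $f_0(x_1)\ge\dots\ge f_0(x_m)$, and put $v_j=\phi(x_j)-\phi(x_{j+1})$. The subset sums of $v_1,\dots,v_{m-1}$ take at most $(2m)^d$ values. If $2^{m-1}>(2m)^d$, two of them coincide. Then $v_i=\sum_{j<i}\alpha_jv_j$ for some $i$ and some $\alpha_j\in\{-1,0,1\}$, so
$$\phi(x_1)-\phi(x_{i+1})=\sum_{j<i}(1+\alpha_j)v_j.$$
The witness $f_{i+1}$ agrees with $f_0$ on $x_1,\dots,x_i$, so its weight vector satisfies $w\cdot v_j\ge0$ for $j<i$. It follows that $f_{i+1}(x_{i+1})\le f_{i+1}(x_1)$, a contradiction. Hence $m\le1+d\log_2(2m)$, which gives $m=O(d\log(2d))$. ∎

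**Linear classes with noise.** Let $\omega\le\varepsilon/(6\sqrt d)$, and suppose that a haystack in the sense of Theorem 5 has $m=2d+2$ designs. Their leverage scores sum to at most $d$, so at least two designs have leverage at most $1/2$.

For such a design $x_i$, the vector $\phi(x_i)$ is a linear combination of the other feature vectors whose coefficients have Euclidean norm at most $1$. Thus $|f_i(x_i)-f_0(x_i)|\le2\omega\sqrt m$. Choose two such designs with $f_0(x_i)\le f_0(x_j)$. Then
$$f_i(x_i)\le f_i(x_j)+2\omega(\sqrt m+1)\le f_i(x_j)+\varepsilon,$$
a contradiction. Since every subset of a haystack is a haystack, $h\le2d+1$. ∎
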